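# A Sharp Lower Bound on the Test Set Size for Dimension Selection by NETCROP

Claude

*Autonomous unpublished manuscript*

## Abstract

NETCROP (Chakrabarty, Sengupta and Chen, 2025) fits network models on overlapping subnetworks and validates them on the remaining node pairs. Its theory uses a test set with order $n^2$ pairs and excludes only underestimation. We determine how far the number $N$ of test pairs can be reduced when NETCROP selects the dimension of a random dot product graph by squared error. We assume edge probabilities of a common order $\rho_n$ and bounded away from one, polynomially growing degrees, signal eigenvalues of order $n\rho_n$, a growing overlap, and fixed numbers of subnetworks, candidates and repetitions. If the expected number of test edges diverges, underestimation is excluded, but the true dimension is selected with probability tending to one **if and only if $N/n\to\infty$**. This threshold does not depend on the sparsity. For one repetition on a blockmodel with $N\rho_n^3/\log^4 n\to\infty$, we also find the limit law of the selected dimension when $N/n$ converges. The excess dimension is the location of the minimum of a Gaussian random walk with an explicit drift, and it follows the discrete arcsine law when $N/n\to0$.

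## 1 Introduction

Spectral methods for network data need the dimension of the latent space as an input, and cross-validation is a popular way to choose it. The available procedures differ in how they divide a single network. Chen and Lei (2018) hold out a diagonal block of the adjacency matrix, Li, Levina and Zhu (2020) hold out random node pairs, and Wang and Wang (2026) split each entry by randomization. NETCROP, due to Chakrabarty, Sengupta and Chen (2025), embeds several subnetworks with a common overlap, aligns the embeddings, and tests on the pairs that belong to no subnetwork.

The guarantees for these procedures are one-sided: the selected model is unlikely to be too small. For the random dot product graph (RDPG), Chakrabarty et al. prove this with order $n^2$ test pairs and degrees above $\sqrt n\log^2 n$. Wang and Wang likewise need degrees of larger order than $\sqrt n$. Two-sided guarantees are available after changing the criterion, by adding a penalty (Yang, Chen and Yang, 2025) or by testing cross-validated eigenvalues (Chen, Roch, Rohe and Yu, 2021). The missing guarantee for plain cross-validation is usually explained by linear regression, where consistency requires almost all the data to be in the test set (Shao, 1993).

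In this paper, we find the test set size that NETCROP needs for each kind of guarantee. Let $N$ be the number of test pairs. We consider RDPGs with comparable edge probabilities of order $\rho_n\ge n^{-1+a_0}$, for any $a_0>0$, and signal eigenvalues of order $n\rho_n$. The numbers of subnetworks, candidates and repetitions are fixed. The full conditions are in Assumption 1. There are three regimes.

| Test set | Behaviour of NETCROP |
|---|---|
| $N=O(1/\rho_n)$, true dimension at least 2 | underestimates with probability bounded away from zero |
| $N\rho_n\to\infty$ and $N=O(n)$ | underestimation vanishes, but overestimation has probability bounded away from zero |
| $N/n\to\infty$ | selects the true dimension with probability tending to one |

Thus the one-sided guarantee survives a reduction of $N$ from order $n^2$ to just above $1/\rho_n$. It can be made two-sided exactly when there are many more test pairs than nodes. For one repetition on sufficiently dense blockmodels (Assumption 2), we also compute the limiting distribution of the error in the middle regime.

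The closest precedent is Yang (2007). He showed that a small test set can compare two regression procedures with nonparametric rates, provided one is asymptotically better than the other. His condition, read with a squared error of order $\rho_n/n$ per pair, suggests the scale $N\asymp n$. Holdout selection of matrix rank was studied by Owen and Perry (2009), and embeddings of misspecified dimension by Taing and Levin (2026). Random walk and arcsine laws for order selection in parametric models go back to Shibata (1976), Woodroofe (1982) and Zhang (1993).

The main difficulty here is that a critical test set meets only about $\sqrt n$ nodes. Superfluous eigenvectors must be shown to put enough mass on these nodes. Since the alignment step mixes the eigenvectors, this is needed for their whole span. Lemma 2 proves it without a local law or any regularity of the latent positions.

The paper is arranged as follows. Section 2 describes the procedure. Section 3 states the results and what they imply for parameter selection. Section 4 discusses their scope. All proofs are in the Appendix.

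## 2 Methodology

We write $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ are the eigenvalues of a symmetric matrix $M$. For a matrix with rows indexed by nodes, $M_S$ consists of the rows in $S$, and $M_i$ is row $i$ written as a column. An event holds *with high probability* (w.h.p.) if its probability tends to one. Positive constants $c,C$ do not depend on $n$ and may change between lines.

The network is an RDPG with a deterministic latent position matrix $X\in\mathbb R^{n\times d}$. With $P=XX^\top$, the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The matrix $A$ is symmetric with zero diagonal.

### 2.1 NETCROP for RDPG

We study Algorithm 3 of Chakrabarty et al. (2025) with squared error loss. Its parameters are the number of subnetworks $s$, the overlap size $n_0$ (their $o$), and the largest candidate dimension $d_{\max}$. Put $m=(n-n_0)/s$.

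1. Partition $[n]$ uniformly at random into $S_0$, of size $n_0$, and $S_1,\dots,S_s$, each of size $m$. Subnetwork $q$ is induced by $S_{0q}=S_0\cup S_q$.
2. Let $\hat X_q$ have as columns the eigenvectors for the $d_{\max}$ largest eigenvalues of subnetwork $q$, each scaled by the square root of its eigenvalue.
3. For $q\ge2$, choose an orthogonal $W_q$ minimizing $\|\hat X_{q,S_0}W-\hat X_{1,S_0}\|_F$. Put $W_1=I$.
4. For $\tilde d\in[d_{\max}]$, $i\in S_p$ and $j\in S_q$, let $\hat P^{(\tilde d)}_{ij}$ be the inner product of the first $\tilde d$ coordinates of $(\hat X_pW_p)_i$ and $(\hat X_qW_q)_j$.
5. Return a minimizer $\hat d$ of
$$L_{\tilde d}=\sum_{(i,j)\in\mathcal T}\big(A_{ij}-\hat P^{(\tilde d)}_{ij}\big)^2,\qquad \mathcal T=\bigcup_{1\le p<q\le s}S_p\times S_q .$$

With $R$ repetitions, the steps are run on $R$ independent partitions and a most frequent output is returned. Eigenvectors are chosen by a rule that depends only on the subnetwork. Any minimizer in step 3 that is determined by the training data is allowed.

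The test set has $N=\binom s2m^2$ pairs. The oracle loss is $L_*=\sum_{\mathcal T}(A_{ij}-P_{ij})^2$, and $k=d_{\max}-d$ is the number of superfluous candidates.

## 3 Theoretical Results

A superfluous dimension adds a noise eigenvalue of order $\sqrt{n\rho_n}$ to the fit. We show that this raises the conditional mean of the test loss by order $\rho_nN/n$, while the test edges perturb the comparison by order $\rho_n\sqrt{N/n}$. The two effects balance at $N\asymp n$, whatever the sparsity.

### 3.1 Theory for RDPG

**Assumption 1.** There are constants $c_1,c_2,a_0>0$ such that the following hold.

1. $c_1\rho_n\le P_{ij}\le\min(c_2\rho_n,\,1-c_1)$ for all $i,j\in[n]$.
2. $n^{-1+a_0}\le\rho_n\le1$.
3. $\lambda_d(P)\ge c_1n\rho_n$.
4. The integers $s\ge2$ and $d_{\max}>d\ge1$ are fixed, while $n_0\to\infty$ and $m\to\infty$.

Apart from keeping $P_{ij}$ away from one, the model conditions are weaker than Assumption 3 of Chakrabarty et al. We first bound the loss differences.

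**Theorem 1.** *Under Assumption 1, the following hold for one repetition.*

*(a) If $\tilde d<d$ and $N\rho_n\to\infty$, then $L_{\tilde d}-L_*\ge cN\rho_n^2$ w.h.p.*

*(b) If $\tilde d\ge d$, then $|L_{\tilde d}-L_*|=O_p\big(\rho_nN/n+\rho_n\sqrt{N/n}\big)$.*

*(c) If $\tilde d>d$ and $N/n\to\infty$, then $L_{\tilde d}-L_d\ge c\rho_nN/n$ w.h.p.*

For $m\asymp n$, part (b) improves the bound at $\tilde d=d$ in Theorem 5 of Chakrabarty et al. by a factor $\sqrt n\log^2n$. The next two theorems give the thresholds.

**Theorem 2 (underestimation).** *Suppose Assumption 1 holds.*

*(a) If $N\rho_n\to\infty$, then $\mathbb P(\hat d<d)\to0$ for any sequence of repetition numbers.*

*(b) If $d\ge2$ and $N\rho_n=O(1)$, then $\liminf_n\mathbb P(\hat d<d)>0$ for every fixed $R$.*

**Theorem 3 (overestimation).** *Suppose Assumption 1 holds and $N\rho_n\to\infty$.*

*(a) If $N=O(n)$, then $\liminf_n\mathbb P(\hat d>d)>0$ for every fixed $R$.*

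*(b) If $N/n\to\infty$, then $\mathbb P(\hat d=d)\to1$ for any sequence of repetition numbers.*

*Hence, for fixed $R$, $\mathbb P(\hat d=d)\to1$ if and only if $N/n\to\infty$.*

The lower bound in Theorem 3(a) holds for every sequence of models that satisfies the assumptions. It does not rely on a least favourable example.

### 3.2 Theory for Blockmodels at the Critical Size

When the latent positions take finitely many values, the error of the same algorithm has an explicit limit law.

**Assumption 2.**

1. $P_{ij}=\rho_nB_{g_ig_j}$, where $g_i\in[K]$ and $B$ is a fixed positive semidefinite matrix of rank $d$ with positive entries.
2. The fraction of nodes with $g_i=a$ tends to $\pi_a>0$, and $\rho_n\to\rho_\infty\ge0$.
3. Either (i) $N\rho_n^3/\log^4n\to\infty$, or (ii) $K=1$, $P_{ij}\le1/2$ and $N\rho_n\ge n^{\epsilon_0}$ for some $\epsilon_0>0$.

For $x\in\mathbb R^K$, put $(\mathcal Sx)_a=\sum_bB_{ab}(1-\rho_\infty B_{ab})\pi_bx_b$, and define

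$$\mu=\min_{z\in(0,\infty)^K}\ \max_{a\in[K]}\ \{1/z_a+(\mathcal Sz)_a\}.$$

This problem is convex and coercive. Let $z$ be a minimizer, and write the Lagrange multipliers as $\pi_a\omega_a$, so that $\sum_a\pi_a\omega_a=1$. Stationarity gives the first identity below. It forces every $\omega_a$ to be positive, which gives the second:

$$\mathcal S\omega=\omega/z^2,\qquad 1/z+\mathcal Sz=\mu\mathbf 1 .\tag{1}$$

Operations on vectors are entrywise. The Lagrangian is strictly convex, so $z$ is unique, and then $\omega$ is unique by the Perron–Frobenius theorem. Define

$$\kappa=\frac{\sum_a\pi_a\omega_a/z_a}{\big(\sum_a\pi_a\omega_a^2/z_a^2\big)^{1/2}}\in(0,1].$$

By the Cauchy–Schwarz inequality and (1), $\kappa=1$ exactly when $\mathcal S\mathbf 1$ is constant. This covers Erdős–Rényi graphs and balanced planted partitions.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $R=1$, and $N/n\to\beta\in[0,\infty)$. Let $\zeta_1,\dots,\zeta_k$ be independent standard normal variables. Then*

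$$\hat d-d\ \xrightarrow{\ \mathrm{law}\ }\ \operatorname*{arg\,min}_{0\le l\le k}\ \sum_{j=1}^l\big(\kappa\sqrt\beta+\zeta_j\big).$$

Two consequences follow from the fluctuation theory of random walks (Feller, 1971, Sections XII.7–8). When $\beta=0$, the limit is the discrete arcsine law:

$$\mathbb P(\hat d=d+l)\to4^{-k}\binom{2l}{l}\binom{2k-2l}{k-l},\qquad 0\le l\le k .$$

NETCROP then returns $d_{\max}$ as often as it returns the truth. When $\beta>0$, the limiting probability of overestimation increases with $k$. With $\Phi$ the standard normal distribution function, it goes

$$\text{from}\quad\Phi(-\kappa\sqrt\beta)\ \text{ at }k=1\quad\text{to}\quad1-\exp\Big\{-\sum_{j\ge1}\frac{\Phi(-\kappa\sqrt{\beta j})}{j}\Big\}\ \text{ as }k\to\infty.\tag{2}$$

### 3.3 Parameter Selection

Chakrabarty et al. choose the design through the test proportion $p_{test}=2N/n^2$. By Theorem 3, the quantity that matters for overestimation is $np_{test}/2$, the number of test pairs per node. The table evaluates (2) at $\kappa=1$. Its entries are limits and do not come from simulation.

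| $N/n$ | 0 | 1 | 2 | 3 | 6 |
|---|---|---|---|---|---|
| $k=1$ | 0.50 | 0.16 | 0.079 | 0.042 | 0.007 |
| $k\to\infty$ | 1 | 0.20 | 0.089 | 0.045 | 0.007 |

Since $\kappa\le1$, no model covered by Theorem 4 has a smaller limiting error. The choice $p_{test}=0.02$ at $n=10^4$, used by Chakrabarty et al., gives $N/n\approx100$, far above the critical range.

## 4 Discussion

Under Assumption 1 and with a fixed number of repetitions, NETCROP needs many test *edges* to avoid underestimating a dimension $d\ge2$. It needs many test *pairs per node* to select the dimension consistently.

The second requirement belongs to the unpenalized criterion and is not an information-theoretic limit. By Theorem 1, minimizing $L_{\tilde d}+\tilde d\,N\rho_n^2/\sqrt{n\rho_n}$ is consistent as soon as $N\rho_n\to\infty$, in the spirit of Yang, Chen and Yang (2025). Omitting the penalty therefore multiplies the required test set size by the order of the average degree.

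We have not treated subpolynomial degrees, other losses, or the version of NETCROP based on $k$-means. The lower bounds keep $R$ fixed. It remains open how many repetitions would compensate for a test set with $N=O(n)$.

# Appendix

Appendix A lists the published results that we use. Appendix B contains the proofs.

## A Relevant Known Results

**(F1)** (Lei and Rinaldo, 2015, Theorem 5.2.) If $\max P_{ij}\le c_2\rho$ and $n\rho\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{n\rho}$ w.h.p.

**(F2)** (Tu et al., 2016, Lemma 5.4.) For $X,Y\in\mathbb R^{\nu\times d}$ with $X$ of rank $d$, some orthogonal $O$ satisfies
$$\|YO-X\|_F^2\le2\|YY^\top-XX^\top\|_F^2/\lambda_d(X^\top X).$$

The remaining three facts are needed only for Theorem 4.

**(F3)** Let $H$ be a symmetric $\nu\times\nu$ matrix with zero diagonal and independent centred entries above it, with $\operatorname{Var}H_{ij}\le C/\nu$ and $|H_{ij}|\le\nu^{-c}$. Uniformly in $\varphi\in\mathbb R^\nu$ and $x\in(0,\infty)^\nu$,
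$$\operatorname{median}\lambda_1(H+\operatorname{diag}\varphi)\le\max_i\Big\{\varphi_i+\frac1{x_i}+\sum_jx_j\operatorname{Var}H_{ij}\Big\}+o(1).$$
This combines the comparison of the spectrum with a Gaussian model (Brailovskaya and van Handel, 2024), its comparison with the free model (Bandeira et al., 2023), and the variational formula of Lehner (1999) evaluated at $\operatorname{diag}x$.

**(F4)** (See Zhu, 2020.) For a blockmodel on $\nu$ nodes as in Assumptions 1 and 2, the empirical spectral distribution of $(A-\mathbb EA)/\sqrt{\nu\rho_n}$ converges in probability to a compactly supported mixture $\sum_a\pi_aF_a$ of probability laws. For $u$ to the right of its support, the numbers $x_a=\int(u-y)^{-1}dF_a(y)$ satisfy $1/x+\mathcal Sx=u\mathbf 1$.

**(F5)** (He, Knowles and Marcozzi, 2019.) Consider an Erdős–Rényi graph on $\nu$ nodes with $C\log\nu/\nu\le p\le1/2$, for a universal $C$. For every $\epsilon>0$, w.h.p. all unit eigenvectors $v$ of its adjacency matrix satisfy $\|v\|_\infty^2\le\nu^{-1+\epsilon}$.

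## B Proofs of Theoretical Results

Write $\rho=\rho_n$ and
$$D=n\rho,\qquad\nu=n_0+m,\qquad f=m/\nu,\qquad\tau=f\sqrt D .$$
Since $n/s\le\nu\le n$, we have $\tau^2\asymp\rho N/n$ and $(fD)^2\asymp N\rho^2$.

Let $E=A-P$. For arrays indexed by $\mathcal T$, inner products and Frobenius norms are taken over $\mathcal T$. The *training data* consist of the partition and the $s$ subnetworks. Given these, the entries of $E$ on $\mathcal T$ are independent and centred, with variances between $c\rho$ and $C\rho$. So, for any array $M$ determined by the training data,
$$\langle E,M\rangle=O_p\big(\sqrt\rho\,\|M\|_F\big).\tag{3}$$

We also use the following fact about a uniform subset $S$ of fixed size in a finite set $\Omega$. If $f_S=|S|/|\Omega|$, then for real numbers $h_i$,
$$\mathbb E\sum_{i\in S}h_i=f_S\sum_{i\in\Omega}h_i,\qquad\operatorname{Var}\sum_{i\in S}h_i\le f_S\sum_{i\in\Omega}h_i^2 .\tag{4}$$
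As $\|X_i\|^2=P_{ii}\le c_2\rho$, applying (4) with $\Omega=[n]$ gives
$$X_S^\top X_S=\frac{|S|}n\big(X^\top X+o_p(D)\big)\qquad\text{for }S=S_0,\ S_q,\ S_{0q}.\tag{5}$$

### B.1 The Embedding of One Subnetwork

In this subsection we condition on the node set $S_{0q}$, and $A,P,E,X$ denote the restrictions to it. By (5), we may assume that all $d$ nonzero eigenvalues of $P$ are of order $D$.

Write $\hat X_q=[Y,Z]$, where $Y$ has $d$ columns and $Z=V\Lambda^{1/2}$. Here $V$ has $k$ orthonormal columns, and $\Lambda$ is the diagonal matrix of the eigenvalues $\lambda_{d+1}(A),\dots,\lambda_{d+k}(A)$.

**Lemma 1.** *W.h.p., $\|E\|\le C\sqrt D$ and $c\sqrt D\,I\preceq\Lambda\preceq C\sqrt D\,I$. Moreover, $\|YO-X\|_F\le C$ for some orthogonal $O$, and $\|X^\top V\|_F\le C$.*

*Proof.* The bound on $\|E\|$ follows from (F1), since $P-\mathbb EA$ is diagonal with entries $O(\rho)$. By Weyl's inequality, every eigenvalue of $A$ after the first $d$ has modulus at most $\|E\|$. This bounds $\Lambda$ from above.

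It also gives $\|YY^\top-P\|\le2\|E\|$. This difference has rank at most $2d$, so (F2) yields $\|YO-X\|_F\le C$. Since $Y^\top V=0$, the bound on $X^\top V$ follows.

It remains to bound $\Lambda$ from below. W.h.p. the subnetwork has at least $c\nu D$ edges, so $\operatorname{tr}E^2\ge c\nu D$. Hence
$$\sum_j|\lambda_j(E)|\ge\operatorname{tr}E^2/\|E\|\ge c\nu\sqrt D .$$
As $\operatorname{tr}E=O(D)$, the positive eigenvalues of $E$ sum to at least $c\nu\sqrt D$. Each is at most $C\sqrt D$, so $\lambda_{d+k}(E)\ge c\sqrt D$. Finally, $\lambda_{d+k}(A)\ge\lambda_{d+k}(E)$ because $P\succeq0$. ∎

The next lemma is the key step. Its proof uses nets of sparse vectors as in Rudelson and Vershynin (2008), an induction over scales as in Basak and Rudelson (2017), and the decoupling inequality of Costello, Tao and Vu (2006). Decoupling lets us treat the span of several eigenvectors with different eigenvalues.

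**Lemma 2.** *There is a constant $\gamma>0$ such that, w.h.p., $\|v_{J^c}\|\ge\gamma$ for every unit vector $v$ in the column space of $V$ and every node set $J$ with $|J|\le\gamma\nu$.*

*Proof.* Let $H=E/\sqrt D$, and let $U$ be an orthonormal basis of the column space of $P$. For $t\ge1$, define
$$[x]_t=\Big(\sum_i\min(x_i^2,1/t)\Big)^{1/2}.$$
This quantity is 1-Lipschitz in $x$, nonincreasing in $t$, and at most $\|x\|$.

*Step 1: an algebraic relation.* On the event of Lemma 1, $HV=V\Lambda'+UM$, where $\Lambda'=\Lambda/\sqrt D$ and $UM=-PV/\sqrt D$. Thus $\|M\|\le\|H\|+\|\Lambda'\|\le C$. By induction,
$$H^jV=V\Lambda'^{\,j}+\sum_{i<j}H^iUM\Lambda'^{\,j-1-i}.$$
Apply the characteristic polynomial of $\Lambda'$. It follows that every unit $v$ in the column space of $V$ satisfies
$$\Psi(H;v,\alpha,w):=H^kv+\sum_{j=0}^{k-1}H^j(\alpha_jv+Uw_j)=0\tag{6}$$
for some $\alpha_j\in\mathbb R$ and $w_j\in\mathbb R^d$ bounded by $C$.

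*Step 2: one random block.* Let $\Xi$ be a block of $(A-A')/\sqrt D$, where $A'$ is an independent copy of $A$. Suppose its row and column sets are disjoint, and that it has at least $\nu/(3k)$ rows. We claim that there is $c_0\in(0,1)$ with the following property. If $1\le t\le1/\rho$, $0<\epsilon\le1$, and $x$ is a fixed vector with $[x]_t\ge\epsilon$, then
$$\mathbb P\big([\Xi x]_t<c_0\epsilon\big)\le\exp(-c_0\epsilon^2tD).\tag{7}$$

To prove this, put $\xi_j=\sqrt D(\Xi x)_j$. For real $u$,
$$\mathbb E\cos(u\xi_j)=\prod_i\{1-2P_{ji}(1-P_{ji})(1-\cos ux_i)\}\le\exp\Big\{-c\rho\sum_i(1-\cos ux_i)\Big\}.$$
Take $u=g\sqrt t$ with $g$ standard normal. The sum in the exponent has mean
$$\sum_i\big(1-e^{-tx_i^2/2}\big)\ge ct[x]_t^2,$$
and it is at most $(2+g^2)t[x]_t^2$. By the Paley–Zygmund inequality, it exceeds $ct\epsilon^2$ with probability at least $c$. Averaging over $g$ and using $\rho t\epsilon^2\le1$, we get
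$$\mathbb E\min(1,t\xi_j^2)\ge\mathbb E\big(1-e^{-t\xi_j^2/2}\big)\ge c\rho t\epsilon^2 .$$
The $\xi_j$ are independent. By Chernoff's bound, $\sum_j\min(1,t\xi_j^2)\ge c\epsilon^2tD$ except with probability $\exp(-c\epsilon^2tD)$. This sum equals $tD\,[\Xi x]_{tD}^2$, which is at most $tD\,[\Xi x]_t^2$. This proves (7).

*Step 3: decoupling.* Keep $t,\epsilon$ as in Step 2. Fix $\alpha$, $w$ and a vector $x$ with $[x]_t\ge\epsilon$, supported on a set $J_0$ of at most $\nu/2$ nodes. We claim that, for a constant $c_*>0$,
$$\mathbb P\big(\|\Psi(H;x,\alpha,w)\|\le c_*\epsilon\big)\le2\exp(-c_*\epsilon^2tD).\tag{8}$$

Choose disjoint sets $J_1,\dots,J_k$ outside $J_0$, each of size at least $\nu/(3k)$. For $\sigma\in\{0,1\}^k$, form $H^\sigma$ by using $A'$ in place of $A$ between $J_{j-1}$ and $J_j$ whenever $\sigma_j=1$. Let $\mathcal E^\sigma$ be the event in (8) for $H^\sigma$. Conditioning on all other entries and applying the Cauchy–Schwarz inequality once for each block gives
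$$\mathbb P(\mathcal E^0)^{2^k}\le\mathbb P\Big(\bigcap_\sigma\mathcal E^\sigma\Big).$$

Let $\Xi_j$ be the $J_j\times J_{j-1}$ block of $(A-A')/\sqrt D$. Then
$$\sum_\sigma(-1)^{|\sigma|}\Psi(H^\sigma;x,\alpha,w)=\Xi_k\cdots\Xi_1x,$$
where the right side is extended by zero outside $J_k$. Indeed, a product that omits one of the $k$ blocks cancels in the alternating sum. The surviving products come from $H^kx$ and use each block exactly once. As $x$ is supported on $J_0$, only the order $1,2,\dots,k$ contributes.

On the intersection of the events we therefore have $\|\Xi_k\cdots\Xi_1x\|\le2^kc_*\epsilon$. Take $c_*<(c_0/2)^k$. The blocks are independent, so $k$ applications of (7) bound the probability of this by $k\exp(-c_0^{2k-1}\epsilon^2tD)$. Taking the $2^k$th root and decreasing $c_*$ proves (8).

*Step 4: induction over scales.* Let $\mathcal H(t,\epsilon)$ be the statement that, w.h.p., $[v]_t\ge\epsilon$ for all unit $v$ in the column space of $V$. Clearly $\mathcal H(1,1)$ holds.

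Assume $\mathcal H(t,\epsilon)$ with $t\le1/\rho$ and $\epsilon$ constant. Let $t'\le\nu/2$ be a positive integer, and let $\eta$ be a small constant multiple of $\epsilon$. Fix $\eta$-nets of the $t'$-sparse vectors in the unit ball and of the bounded set of pairs $(\alpha,w)$. Their product has at most $\exp\{Ct'\log(C\nu/t')\}$ points, where $C$ depends on $\eta$.

Suppose some unit $v$ in the column space of $V$ lies within $\eta$ of a $t'$-sparse vector. By (6) and $\|H\|\le C$, some point $(x,\alpha,w)$ of the product net satisfies
$$[x]_t\ge\epsilon-2\eta\ge\epsilon/2,\qquad\|\Psi(H;x,\alpha,w)\|\le C\eta\le c_*\epsilon/2 .$$
By (8), the probability that such a net point exists is at most
$$2\exp\{Ct'\log(C\nu/t')-c_*\epsilon^2tD/4\}.\tag{9}$$
If (9) tends to zero, then w.h.p. every such $v$ has norm at least $\eta$ outside any $t'$ coordinates. Outside its $t'$ largest coordinates, $v_i^2\le1/t'$. Hence $\mathcal H(t',\eta)$ holds.

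Take $t'=\min(t\lfloor\sqrt D\rfloor,\lfloor1/\rho\rfloor)$. Then (9) tends to zero. Since $D\ge n^{a_0}$, a bounded number of steps reaches $t=\lfloor1/\rho\rfloor$, with $\epsilon$ still a positive constant. At this point $tD\ge n/2$. Thus (9) also tends to zero for $t'=\lceil\gamma\nu\rceil$ with $\gamma\le\eta$ small enough, which proves the lemma. ∎

### B.2 Subsampling and Stitching

We restore the index $q$ and replace $Y_q$ by $Y_qO_q$, with $O_q$ from Lemma 1. This rotates the first $d$ columns of all aligned embeddings by the common matrix $O_1$. It leaves $\hat P^{(\tilde d)}$ unchanged for $\tilde d\ge d$.

Given subnetwork $q$ and its node set, each of $S=S_0$ and $S=S_q$ is a uniform subset of $S_{0q}$. With $f_S=|S|/\nu$, Lemma 1 and (4) give
$$\|Y_{q,S}-X_S\|_F=O_p(\sqrt{f_S}),\qquad\|Z_{q,S}\|_F=O_p(\sqrt{f_S}\,D^{1/4}),\qquad\|X_S^\top Z_{q,S}\|_F=o_p(f_SD^{3/4}).\tag{10}$$
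For the last bound, the entries of $X_S^\top V_{q,S}$ have mean $O(f_S)$ and standard deviation $O(\sqrt{f_S\rho})$. Both are $o(f_S\sqrt D)$, because $D\to\infty$ and $|S|\to\infty$.

At most $\gamma\nu$ rows of $V_q$ have squared norm above $k/(\gamma\nu)$. By Lemma 2, the other rows have Gram matrix at least $\gamma^2I$. Let $F_q$ be the set of nodes in $S_q$ that index these other rows. By (4), the entries of $\sum_{i\in F_q}V_{q,i}V_{q,i}^\top$ have variance $O(f/\nu)=o(f^2)$. Therefore, w.h.p.,
$$Z_{q,F_q}^\top Z_{q,F_q}\succeq c\tau I,\qquad\max_{i\in F_q}\|Z_{q,i}\|^2\le C\tau/m .\tag{11}$$

**Lemma 3.** *There are orthogonal $k\times k$ matrices $Q_q$, determined by the training data, such that $\hat X_{q,S_q}W_q=[\tilde Y_q,\tilde Z_q]$ with*
$$\|\tilde Y_q-X_{S_q}\|_F=O_p(\sqrt f),\qquad\|\tilde Z_q-Z_{q,S_q}Q_q\|_F=o_p(\sqrt\tau).$$

*Proof.* For $q=1$, use (10) with $Q_1=I$. For $q\ge2$, the matrix $W=W_q$ maximizes $\operatorname{tr}(W^\top M)$, where
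$$M=\hat X_{q,S_0}^\top\hat X_{1,S_0}/(f_{S_0}D).$$
Partition $W$ and $M$ into blocks of sizes $d$ and $k$. Let $G=X_{S_0}^\top X_{S_0}/(f_{S_0}D)$. By (5), its eigenvalues lie in $[c,C]$ w.h.p. By (10),
$$M_{11}=G+O_p(D^{-1/2}),\qquad M_{12},\,M_{21}=o_p(D^{-1/4}),\qquad M_{22}=O_p(D^{-1/2}).$$

Put $T=I-W_{11}$ and $\theta^2=\|T\|_F^2+\|W_{21}\|_F^2$. Let $Q_q$ be an orthogonal polar factor of $W_{22}$. Orthogonality of $W$ gives
$$T+T^\top=T^\top T+W_{21}^\top W_{21},\qquad\|W_{12}\|_F=\|W_{21}\|_F\le\theta,\qquad\|W_{22}-Q_q\|_F\le\theta^2 .$$
Comparing $W$ with the competitor $\operatorname{diag}(I,Q_q)$, we obtain
$$c\theta^2\le\operatorname{tr}(T^\top G)\le\theta\big(\|M_{11}-G\|_F+\|M_{12}\|_F+\|M_{21}\|_F\big)+\theta^2\|M_{22}\|_F .$$
Hence $\theta=o_p(D^{-1/4})$, and $T+T^\top=o_p(D^{-1/2})$.

At a maximizer, $W^\top M$ is symmetric. Its upper left block is $G-T^\top G+O_p(D^{-1/2})$, so $T^\top G-GT=O_p(D^{-1/2})$. It follows that $TG+GT=O_p(D^{-1/2})$. Since $G\succeq cI$, this gives $T=O_p(D^{-1/2})$.

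Finally,
$$\tilde Y_q=Y_{q,S_q}(I-T)+Z_{q,S_q}W_{21},\qquad\tilde Z_q=Y_{q,S_q}W_{12}+Z_{q,S_q}W_{22}.$$
Both claims follow from (10) and $\|Y_{q,S_q}\|_F=O_p(\sqrt{fD})$. ∎

Let $u_{q,j}$ be column $j$ of $Z_{q,S_q}Q_q$. For $l\in[k]$, let $\Delta_l$ be the array on $\mathcal T$ whose $S_p\times S_q$ block is $\sum_{j\le l}u_{p,j}u_{q,j}^\top$.

**Lemma 4.** *We have $\|\hat P^{(\tilde d)}-P\|_F=O_p(\tau)$ for $\tilde d\ge d$. For $l\in[k]$, we have $\|\Delta_l\|_F=O_p(\tau)$, and $\|\Delta_l\|_F\ge c\tau$ w.h.p. Moreover,*
$$L_{d+l}-L_d=\|\Delta_l\|_F^2-2\langle E,\Delta_l\rangle+o_p(\tau^2+\tau\sqrt\rho).\tag{12}$$

*Proof.* The $S_p\times S_q$ block of $\Gamma=\hat P^{(d)}-P$ is
$$(\tilde Y_p-X_{S_p})\tilde Y_q^\top+X_{S_p}(\tilde Y_q-X_{S_q})^\top .$$
So $\|\Gamma\|_F=O_p(\tau)$ by Lemma 3. By (10) and Lemma 3,
$$\|\Delta_l\|_F=O_p(\tau),\qquad\|\hat P^{(d+l)}-\hat P^{(d)}-\Delta_l\|_F=o_p(\tau).$$
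The lower bound on $\|\Delta_l\|_F$ follows from (11), applied to the block $F_1\times F_2$.

Next, (10) and Lemma 3 give
$$(\tilde Y_q-X_{S_q})^\top u_{q,j}=O_p(fD^{1/4}),\qquad X_{S_q}^\top u_{q,j}=o_p(fD^{3/4}).$$
Adding these gives $\tilde Y_q^\top u_{q,j}=o_p(fD^{3/4})$. Inserting the three bounds in the formula for $\Gamma$ shows that $\langle\Gamma,\Delta_l\rangle=o_p(\tau^2)$.

Now expand $L_{\tilde d}=\|E-(\hat P^{(\tilde d)}-P)\|_F^2$ at $\tilde d=d+l$ and $\tilde d=d$. Subtracting, and applying (3) to the remainder, gives (12). ∎

### B.3 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** By (3),
$$L_{\tilde d}-L_*=\|\hat P^{(\tilde d)}-P\|_F^2+O_p\big(\sqrt\rho\,\|\hat P^{(\tilde d)}-P\|_F\big).\tag{13}$$

*Case 1 ($\tilde d<d$).* The $S_1\times S_2$ block of $\hat P^{(\tilde d)}$ has rank less than $d$. By (5), the $d$th singular value of $X_{S_1}X_{S_2}^\top$ is at least $cfD$ w.h.p. Thus $\|\hat P^{(\tilde d)}-P\|_F^2\ge cN\rho^2$. If $N\rho\to\infty$, this term dominates (13), which proves (a).

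*Case 2 ($\tilde d\ge d$).* Part (b) follows from (13) and Lemma 4. If $N/n\to\infty$, then $\sqrt\rho=o(\tau)$. Lemma 4 and (3) then give $L_{d+l}-L_d\ge c\tau^2$ w.h.p., which is (c). ∎

**Reduction to one repetition.** Fix a set of candidate dimensions. Let $p(A)$ be the conditional probability, given $A$, that one repetition returns a value in this set. Given $A$, the repetitions are independent. The mode lies in the set if all $R$ outputs do, and only if at least $R/d_{\max}$ outputs do. By Jensen's and Markov's inequalities, the probability of this event lies between $\{\mathbb Ep(A)\}^R$ and $d_{\max}\mathbb Ep(A)$. It therefore suffices to prove Theorems 2 and 3 for $R=1$.

**Proof of Theorem 2.** If $N\rho\to\infty$, the bound in Theorem 1(b) is $o_p(N\rho^2)$. Together with Theorem 1(a), this proves (a).

Now let $d\ge2$ and $N\rho=O(1)$. Given the training data, the test set contains no edge with probability at least $e^{-CN\rho}\ge c$. On that event, $L_{\tilde d}=\|\hat P^{(\tilde d)}\|_F^2$. For $\tilde d\ge d$, Lemma 4 and (5) give
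$$\|\hat P^{(\tilde d)}\|_F^2=\frac N{n^2}\Big(\sum_{j\le d}\lambda_j(P)^2+o_p(D^2)\Big).$$
The first column of the original aligned embedding on $S_q$ is $\tilde Y_qe$, for a unit vector $e$ common to all $q$. So Lemma 3 and (5) give
$$\|\hat P^{(1)}\|_F^2\le\frac N{n^2}\big(\lambda_1(P)^2+o_p(D^2)\big).$$
Since $\lambda_2(P)\ge c_1D$, we have $L_1<\min_{\tilde d\ge d}L_{\tilde d}$ with probability at least $c-o(1)$. This proves (b). ∎

**Proof of Theorem 3.** Part (b) follows from Theorems 1(c) and 2(a).

For (a), the condition $N=O(n)$ means $\tau\le C\sqrt\rho$. Choose $C_1$ so that, for large $n$, the training data satisfy both (11) and $\|\Delta_1\|_F\le C_1\tau$ with probability at least $1/2$. Condition on such training data. Write
$$\frac{\langle E,\Delta_1\rangle}{\tau\sqrt\rho}=\xi+\xi',$$
where $\xi$ collects the pairs in $F_1\times F_2$ and $\xi'$ collects the other test pairs. These two variables are independent and centred, with variances at most $C$.

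By (11), $\operatorname{Var}\xi\ge c$, and each summand of $\xi$ is bounded by $C/(m\sqrt\rho)$. This bound tends to zero because $N\rho\to\infty$. By the Berry–Esseen theorem, $\mathbb P(\xi>x)\ge\Phi(-x/\sqrt c)-o(1)$ for each fixed $x>0$. By Chebyshev's inequality, $\mathbb P(\xi'\ge-C_2)\ge1/2$ for a constant $C_2$.

Since $\|\Delta_1\|_F^2\le C\tau\sqrt\rho$, we can fix $x$ so large that these two events imply
$$\|\Delta_1\|_F^2-2\langle E,\Delta_1\rangle\le-\tau\sqrt\rho .$$
By (12), $\liminf_n\mathbb P(L_{d+1}<L_d)\ge\Phi(-x/\sqrt c)/4>0$. On this event $\hat d\ne d$, and Theorem 2(a) excludes $\hat d<d$ w.h.p. This proves (a).

If $N/n\not\to\infty$, apply (a) along a subsequence on which $N/n$ is bounded. This gives the final assertion. ∎

### B.4 Proof of Theorem 4

Here $m=O(\sqrt n)$. Hence $\nu/n\to1$, and every subnetwork has limiting community proportions $\pi$. We first locate the mass of the superfluous eigenvectors of one subnetwork, using the notation of Section B.1.

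**Lemma 5.** *Under the conditions of Theorem 4, $\Lambda/\sqrt D=\mu I+o_p(1)$, and*
$$\sum_{i:\,g_i=a}V_iV_i^\top=\pi_a\omega_aI+o_p(1),\qquad a\in[K].\tag{14}$$
*Moreover, there are a deterministic $h=o(f\sqrt\rho)$ and a node set $J$, determined by the subnetwork, such that $\|V_J\|_F=o_p(1)$ and, w.h.p., $\max_{i\notin J}\|V_i\|^2\le h$.*

*Proof.* In this proof let $H=(A-\mathbb EA)/\sqrt{\nu\rho}$. As a function of the edge indicators, $\lambda_1(H+\operatorname{diag}\varphi)$ is convex and $CD^{-1/2}$-Lipschitz. By the inequality of Talagrand (1995), it exceeds its median by $u$ with probability at most $2e^{-cDu^2}$.

*Eigenvalues.* Taking $\varphi=0$ and $x_i=z_{g_i}$ in (F3) gives $\lambda_1(H)\le\mu+o_p(1)$. In (F4), every $u$ to the right of the support has a positive solution $x$, so $u\ge\mu$ by the definition of $\mu$. Hence $\lambda_{d+k}(H)\ge\mu-o_p(1)$. Since
$$\lambda_{d+k}(E)\le\lambda_{d+k}(A)\le\lambda_{d+1}(A)\le\lambda_1(E),$$
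the claim about $\Lambda$ follows. Lemma 1 gives $\|V^\top PV\|\le C$, so also
$$V^\top HV=\mu I+o_p(1).\tag{15}$$

*Eigenvectors.* Let $t=\lceil D/\log^2n\rceil$. We consider two kinds of vector $\varphi$, and attach to each a number $\bar\varphi$ and a bounded vector $\psi$.

- If $\varphi$ is the indicator of a set of $t$ nodes, put $\bar\varphi=0$ and $\psi_i=z_{g_i}^2\varphi_i$.
- If $\varphi$ is the indicator of community $a$, put $\bar\varphi=\pi_a\omega_a$. Let $\psi$ be constant on communities and solve $\psi/z^2-\mathcal S\psi=\varphi-\bar\varphi\mathbf 1$ in $\mathbb R^K$.

The last system is solvable. Its operator is self-adjoint for the weights $\pi$, its kernel is spanned by $\omega$, and its right side is orthogonal to $\omega$.

Fix a small $\epsilon$ of either sign, and apply (F3) to $\epsilon\varphi$ with $x_i=z_{g_i}+\epsilon\psi_i$. By (1) and $t=o(n)$, in both cases
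$$\operatorname{median}\lambda_1(H+\epsilon\operatorname{diag}\varphi)\le\mu+\epsilon\bar\varphi+C\epsilon^2+o(1).$$
There are at most $K+n^t=e^{o(D)}$ vectors $\varphi$. By Talagrand's inequality with $u=\epsilon^2$, w.h.p. the same bound, with a larger $C$, holds for all of these eigenvalues at once.

Combining this with (15), for all unit $v$ in the column space of $V$ and all these $\varphi$,
$$\epsilon\Big(\sum_i\varphi_iv_i^2-\bar\varphi\Big)\le C\epsilon^2+o_p(1).$$
Use both signs of $\epsilon$ and let $\epsilon\to0$. This gives
$$\max_\varphi\|V^\top\operatorname{diag}(\varphi)V-\bar\varphi I\|=o_p(1),$$
which includes (14).

In case (i) of Assumption 2, let $J$ index the $t$ rows of $V$ of largest norm. The last display gives $\|V_J\|_F=o_p(1)$. The other rows have squared norm at most $h=k/t$, and
$$\frac h{f\sqrt\rho}=O\Big(\frac{\log^2n}{m\rho^{3/2}}\Big)\to0 .$$
In case (ii), (F5) allows $J=\emptyset$ and $h=k\nu^{-1+\epsilon_0/4}$. Then $h/(f\sqrt\rho)=O(n^{-\epsilon_0/4})$. ∎

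**Proof of Theorem 4.** Let $y_q$ be the matrix $f^{-1/2}V_{q,S_q}Q_q$, with its rows in the set $J$ of Lemma 5 replaced by zero. By (4) and Markov's inequality, the deleted rows have Frobenius norm $o_p(1)$. Thus
$$Z_{q,S_q}Q_q=\sqrt{\mu\tau}\,\big(y_q+o_p(1)\big)\quad\text{in Frobenius norm}.$$

Apply (4) to the sums $f^{-1}\sum V_{q,i}V_{q,i}^\top$ over the nodes $i\in S_q\setminus J$ of one community. Their entries have variance at most $kh/f\to0$. By (14),
$$\sum_{i\in S_q:\,g_i=a}y_{q,i}y_{q,i}^\top=\pi_a\omega_aI+o_p(1),\qquad\max_i\|y_{q,i}\|^2=o_p(\sqrt\rho).\tag{16}$$
The limits are scalar matrices, so the rotation $Q_q$ does not affect them, however it depends on the training data.

For $j\in[k]$, let $\Theta_j$ be the array on $\mathcal T$ whose $S_p\times S_q$ block is $\binom s2^{-1/2}$ times the outer product of column $j$ of $y_p$ and column $j$ of $y_q$. Put $b_n=\mu\tau\binom s2^{1/2}$. Then
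$$\Delta_l=b_n\Big(\sum_{j\le l}\Theta_j+o_p(1)\Big),\qquad\langle\Theta_j,\Theta_{j'}\rangle=\mathbf 1_{\{j=j'\}}+o_p(1).$$

By (16), the conditional covariance matrix of $(\langle E,\Theta_j\rangle)_{j\le k}$ given the training data is $\rho(v_*I+o_p(1))$, where, by (1),
$$v_*=\sum_a\pi_a\omega_a(\mathcal S\omega)_a=\sum_a\pi_a\omega_a^2/z_a^2 .$$
All entries of $\Theta_j$ are uniformly $o_p(\sqrt\rho)$. The Lindeberg central limit theorem, applied conditionally, gives
$$-(\rho v_*)^{-1/2}\big(\langle E,\Theta_j\rangle\big)_{j\le k}\ \xrightarrow{\ \mathrm{law}\ }\ (\zeta_j)_{j\le k}.$$

Since $\tau=O(\sqrt\rho)$, equation (12) becomes
$$\frac{L_{d+l}-L_d}{2b_n\sqrt{\rho v_*}}=\sum_{j\le l}\Big(\frac{b_n}{2\sqrt{\rho v_*}}-\frac{\langle E,\Theta_j\rangle}{\sqrt{\rho v_*}}\Big)+o_p(1).$$
Here $b_n^2/\rho=\mu^2Nn/\nu^2\to\mu^2\beta$. Average the second identity in (1) with weights $\pi_a\omega_a$ and use the first identity. This gives $\mu=2\sum_a\pi_a\omega_a/z_a$. Therefore
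$$\frac{b_n}{2\sqrt{\rho v_*}}\to\frac{\mu\sqrt\beta}{2\sqrt{v_*}}=\kappa\sqrt\beta .$$

The rescaled loss differences thus converge jointly to the random walk in the theorem, whose minimizer is almost surely unique. Assumption 2 implies $N\rho\to\infty$, so $\hat d\ge d$ w.h.p. by Theorem 2(a). The continuous mapping theorem completes the proof. ∎
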